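\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\renewcommand{\paragraph}[1]{\vspace{0.5em}\noindent\textbf{#1.}}
\renewcommand{\subparagraph}[1]{\vspace{0.5em}\noindent\textit{\underline{#1.}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}

\title{Linear-Space Locality-Sensitive Hashing based on Overlaid Hash Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locality-Sensitive Hashing (LSH) answers near neighbor queries in about $n^\rho$ time, but it stores $n^\rho$ hash tables. Lei, Huang, Kankanhalli, and Tung showed that any LSH family gives query exponent $1-\alpha(1-\rho)$ with space $O(n^{1+\alpha\rho})$, for $0\le\alpha\le1$. At linear space this is a linear scan. Function inversion improves their trade-off, but only when $\rho<1/3$. In this paper, we introduce the Overlaid Bucket Array (OBA), which adds polynomially many hash tables into one array of $O(n)$ words and recovers a bucket by cancelling the other tables. For every LSH family with $\rho<1/2$, the resulting scheme has space $O(n^{1+\alpha\rho})$ and query exponent $1-\alpha(1-\rho)-(1-\alpha)(1-2\rho)^2/6$. In particular, linear space gives query exponent $1-(1-2\rho)^2/6$, however small the collision probabilities are. If only memory accesses are counted, we obtain a polynomial saving for every $\rho<1$. We also prove that no data-independent list-of-points structure, including multi-probe and filtering schemes, can improve the earlier exponent by an amount that depends on $\rho$ alone.
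\end{abstract}

\section{Introduction}
\label{sect:intro}
Approximate near neighbor search asks for an index on $n$ data objects that quickly returns an object close to a given query. Locality-Sensitive Hashing (LSH) \cite{IM98,HIM12} splits this task in two. An \emph{LSH family} makes near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. A \emph{search framework} turns the family into an index. The classical framework has query time about $n^\rho$ and space about $n^{1+\rho}$, where $\rho=\ln(1/p_1)/\ln(1/p_2)$.

We study how much of this space can be saved by a framework that is \emph{LSH-family-independent}: it may only sample and evaluate hash functions and compute distances. As is usual, we look for exponents that depend on the family only through $\rho$. Throughout, we write the space as $n^{1+\alpha\rho}$ with $0\le\alpha\le1$.

\paragraph{Prior Work}
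There are three known ways to use less space.

\subparagraph{Shorter Concatenations}
The main theorem of Lei, Huang, Kankanhalli, and Tung \cite[Theorem 5.1 and Corollary 5.1]{LHKT20} concerns their scheme LCCS-LSH. With $O(nm)$ space it verifies $O(m^{1-1/\rho}n)$ candidates and succeeds with probability $1/4$. Taking $m=n^{\alpha\rho}$ gives the query exponent
\begin{equation}
\label{eqn:lccs}
1-\alpha(1-\rho).
\end{equation}
This exponent equals $1$ when the space is linear.

\subparagraph{Function Inversion}
McCauley \cite{McC24} replaced the hash tables by Fiat--Naor inverters \cite{Hel80,FN99} and obtained the query exponent $\rho(4-3\alpha)$. In near-linear space this is sublinear for $\rho<1/4$. Dinur, Golovnev, Yan, and Zhu \cite[Theorem 5.7]{DGYZ26} improved the inverter. They shrink each table by a factor $t$ and report a bucket of size $B$ with $\Ot(t^3+t^2B)$ evaluations. Combined with shorter concatenations, their bound gives the exponent $4\rho/(1+\rho)$ in near-linear space.

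The cost of $t^2$ per reported object stops this approach at $\rho=1/3$. Suppose we use $n^{\rho\kappa}$ tables with $n^{1-\kappa}$ far objects per bucket, where $\alpha\le\kappa\le1$. Then $t=n^{\rho(\kappa-\alpha)}$, and the term $t^2B$ alone contributes the exponent $1-2\alpha\rho+(3\rho-1)\kappa$. For $\rho\ge1/3$, this is never below \eqref{eqn:lccs}.

\subparagraph{Multi-Probe and Filtering Schemes}
One can also store few tables and probe many buckets \cite{Pan06,LJW07,AEPS16,Chr17,ALRW17,AK20}. For an arbitrary family, the resulting savings depend on $p_1$ and $p_2$, and they vanish as $p_1\to0$ with $\rho$ fixed. For example, embedding the hash values into Hamming space and applying \cite{ALRW17} gives the near-linear-space exponent $1-((p_1-p_2)/(1-p_2))^2$. Section \ref{sect:lower} shows that the savings vanish for all data-independent schemes of this kind.

To our knowledge, therefore, \eqref{eqn:lccs} has remained the best exponent in terms of $\rho$ for every $\rho\ge1/3$.

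\paragraph{Our Method}
We give each object a random address of about $\log n$ bits. Each hash table owns a small random set of bit positions. To insert an object into a table, we overwrite these positions of its address by a codeword for its hash value, and XOR its identifier into the cell with the resulting address. All tables use the same array. A bucket is then a subcube of the array, and its cells also contain contributions from all the other tables.

The key observation is that these contributions are easy to find. Another table overwrites mostly different positions. Hence any object that it sends into the subcube already had an address in a slightly larger subcube. The query scans that larger subcube, recomputes the contributions, and cancels them. What remains is the bucket. Overlaying $t$ tables thus costs $t$ evaluations per reported object, rather than $t^2$, times a factor caused by the overlap of the position sets. The price is that the buckets must be large.

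The principle of sending one XOR to many receivers, each of which cancels the terms it can obtain locally, comes from index coding \cite{BK98} and coded caching \cite{MN14}. Section \ref{sect:related} describes the connection.

\paragraph{Contributions}
For every $\rho<1/2$ and every $\alpha<1$, our scheme OBA-LSH lowers the exponent \eqref{eqn:lccs} by $(1-\alpha)(1-2\rho)^2/6$ with the same space (Theorem \ref{thm:time}). For $1/3\le\rho<1/2$, this improves on the best previous bound along the whole trade-off. It also extends the range in which linear space gives a sublinear exponent in terms of $\rho$, from $\rho<1/3$ to $\rho<1/2$.

For every $\rho<1$, the same structure gives a polynomial saving in the number of memory accesses (Theorem \ref{thm:access}). Finally, \eqref{eqn:lccs} is the best exponent in terms of $\rho$ for data-independent list-of-points structures (Theorem \ref{thm:lower}), so OBA-LSH is polynomially faster than all of them on suitable instances.

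We do not improve the running time for $\rho\ge1/2$. For $\rho$ below about $0.32$, function inversion remains faster than our scheme. The paper is theoretical and reports no experiments.

\paragraph{Organization}
Section \ref{sect:prelim} fixes the model. Section \ref{sect:framework} presents OBA, and Section \ref{sect:scheme} builds OBA-LSH on it. Section \ref{sect:analysis} proves the upper bounds and Section \ref{sect:lower} the lower bound. Sections \ref{sect:related} and \ref{sect:conclusion} discuss related work and open questions.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Problem Settings}
Let $\mathcal D$ be a set of $n$ objects in a metric space with distance $Dist$. Fix $R>0$ and $c>1$. With respect to a query $q$, an object $o$ is \emph{near} if $Dist(o,q)\le R$, \emph{valid} if $Dist(o,q)\le cR$, and \emph{far} otherwise.

\begin{definition}[$(R,c)$-NNS]
An index solves $(R,c)$-Near Neighbor Search with probability $\delta$ if it never returns a far object and, for each fixed query that has a near object, returns a valid object with probability at least $\delta$.
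\end{definition}

We use a word RAM with $\Theta(\log n)$-bit words and access to random integers. A distance computation takes $O(d)$ time. Space counts the words of the index. The data objects and the sampled hash functions are not included, and we bound the number of hash functions separately.

Besides time, we consider the number of \emph{accesses} of a query. This is the number of distinct index words, data objects, and hash functions that it reads, with computation being free. We write $[N]=\{1,\dots,N\}$, $\log=\log_2$, and $H$ for the binary entropy function. The notation $\Ot$ hides powers of $\log n$.

\subsection{Locality-Sensitive Hashing}
\begin{definition}[LSH Family]
A distribution $\mathcal H$ over hash functions is $(R,cR,p_1,p_2)$-sensitive if, for $h\sim\mathcal H$, the probability that $h(o)=h(q)$ is at least $p_1$ whenever $o$ is near, and at most $p_2$ whenever $o$ is far.
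\end{definition}

As in \cite{LHKT20}, we regard $0<p_2<p_1<1$ as constants. Hidden constant factors may depend on $p_1$, $p_2$, and $\alpha$, while all exponents depend only on $\rho$ and $\alpha$. A hash function is sampled and evaluated in $O(\eta)$ time, and its value fits in a word. A \emph{$K$-concatenation} is a tuple of $K$ independent functions from $\mathcal H$. Its collision probability is at least $p_1^K$ for near objects and at most $p_2^K$ for far objects.

\section{The OBA Search Framework}
\label{sect:framework}
This section does not use locality sensitivity. Section \ref{sect:framework:def} defines the array for arbitrary functions, and Section \ref{sect:framework:search} shows how to read a bucket from it.

\subsection{Definition of OBA}
\label{sect:framework:def}
We are given functions $f_1,\dots,f_L:[N]\to\{0,1\}^a$ that can be evaluated at query time. We call $f_j$ the $j$th \emph{table} and $f_j^{-1}(v)$ a \emph{bucket}, and we write $N_{j,v}=|f_j^{-1}(v)|$. Let $b$ be the integer with $16N\le2^b<32N$, and let $k=a+1$. We assume $2\le k\le b$.

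Buckets may have very different sizes, so larger buckets will receive more cells. Put
\[
\omega_{j,v}=\frac12\Big(\frac{N_{j,v}}N+2^{-a}\Big),
\qquad
\ell_{j,v}=\big\lceil\log(1/\omega_{j,v})\big\rceil\le k .
\]
For each $j$ we have $\sum_v\omega_{j,v}=1$. By Kraft's inequality, there is a prefix-free binary code $(w_{j,v})_v$ in which $w_{j,v}$ has length $\ell_{j,v}$.

\begin{algo}[Building OBA]
\label{alg:build}
\leavevmode
\begin{enumerate}
\item Draw a uniformly random injection $\pi:[N]\to\{0,1\}^b$. We call $\pi(i)$ the \emph{address} of item $i$. Store an array that gives the item, if any, at each address.
\item For each $j$, independently draw and store a uniformly random list $I_j$ of $k$ distinct positions in $[b]$. Compute and store the codewords $w_{j,v}$. Let $P_{j,v}$ be the list of the first $\ell_{j,v}$ positions of $I_j$.
\item Let $z_j(i)$ be $\pi(i)$ with the bits in positions $P_{j,f_j(i)}$ replaced by $w_{j,f_j(i)}$. For each $z\in\{0,1\}^b$, store
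\[
A[z]=\bigoplus_{(j,i):\ z_j(i)=z} i ,
\]
where items are written in binary and $\oplus$ is bitwise XOR.
\end{enumerate}
\end{algo}

We also use $I_j$ and $P_{j,v}$ for the underlying sets of positions. Table $j$ sends the bucket $f_j^{-1}(v)$ into the subcube
\[
C_{j,v}=\{z\in\{0,1\}^b:\ z\text{ reads }w_{j,v}\text{ in positions }P_{j,v}\}.
\]
For fixed $j$, these subcubes are pairwise disjoint because the code is prefix-free.

\subsection{Bucket Search}
\label{sect:framework:search}
Fix a query $(j,v)$. For $j'\ne j$, let $D_{j'}$ be the subcube obtained from $C_{j,v}$ by dropping the constraints on the positions in $I_{j'}$. Thus
\begin{equation}
\label{eqn:D}
|D_{j'}|=|C_{j,v}|\cdot2^{|P_{j,v}\cap I_{j'}|}.
\end{equation}

\begin{lemma}
\label{lem:cover}
If $j'\ne j$ and $z_{j'}(i)\in C_{j,v}$, then $\pi(i)\in D_{j'}$.
\end{lemma}
\begin{proof}
The strings $\pi(i)$ and $z_{j'}(i)$ agree outside $I_{j'}$, and $D_{j'}$ constrains only positions outside $I_{j'}$.
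\end{proof}

\begin{algo}[Bucket Search using OBA]
\label{alg:search}
\leavevmode
\begin{enumerate}
\item Copy $Y[z]\gets A[z]$ for all $z\in C_{j,v}$.
\item For each $j'\ne j$ and each address in $D_{j'}$ that holds an item $i$, evaluate $f_{j'}(i)$ and compute $z=z_{j'}(i)$. If $z\in C_{j,v}$, set $Y[z]\gets Y[z]\oplus i$.
\item For each $z\in C_{j,v}$, output $Y[z]$ if $Y[z]\in[N]$ and $f_j(Y[z])=v$.
\end{enumerate}
\end{algo}

\begin{example}
For illustration, take six address bits, $I_1=(1,2)$, $I_2=(2,3)$, and codewords of length two. We search for the bucket of table $1$ with codeword $10$, whose subcube is $10{*}{*}{*}{*}$. An item $i$ of this bucket with address $001101$ is written to cell $101101$. An item $i'$ with address $110101$ and codeword $01$ in table $2$ is written to the same cell. The search scans $D_2=1{*}{*}{*}{*}{*}$, meets $i'$, and removes it from the cell. This exposes $i$, although the address of $i$ was never scanned.
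\hfill$\triangle$
\end{example}

A \emph{step} consists of one function evaluation and $O(b)$ word operations.

\begin{theorem}
\label{thm:oba}
OBA occupies $O(N+L2^a)$ words and is built in $O(L(N+2^a))$ steps. For a query $(j,v)$, put $s=N_{j,v}+N2^{-a}$. Algorithm \ref{alg:search} has the following properties.
\begin{enumerate}
\item[(i)] It outputs at most $16s$ items, all from $f_j^{-1}(v)$. For every choice of the lists $I_1,\dots,I_L$, each fixed item of $f_j^{-1}(v)$ is output with probability at least $3/4$ over $\pi$.
\item[(ii)] The expected number of steps, over the choice of the lists, is $O\big(Ls\,(1+k/b)^k\big)$.
\item[(iii)] Suppose any two of the lists share at most $\beta k$ positions, where $\beta\le1/2$. Then it evaluates functions on $O(s2^{H(\beta)k})$ distinct items. Apart from the codewords and the lists, it reads $O(s2^{H(\beta)k})$ distinct words of the structure.
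\end{enumerate}
\end{theorem}

\begin{proof}
The two arrays have $2^b<32N$ entries each. There are $L2^a$ codewords and $Lk\le L2^a$ stored positions. Two passes over the items per table compute the bucket sizes and fill $A$, and each code is built by sorting its lengths. This proves the first sentence. We also note that
\begin{equation}
\label{eqn:C}
|C_{j,v}|=2^{b-\ell_{j,v}}\le32N\omega_{j,v}=16s .
\end{equation}

(i) The first claim follows from \eqref{eqn:C} and the test in line 3. By Lemma \ref{lem:cover}, line 2 meets every pair $(j',i)$ with $j'\ne j$ and $z_{j'}(i)\in C_{j,v}$, and it meets each such pair exactly once. After line 2, therefore, $Y[z]$ is the XOR of the items $i$ with $z_j(i)=z$. All of them lie in $f_j^{-1}(v)$, since the subcubes of table $j$ are disjoint.

So an item $i$ of the bucket is output unless another item $i'$ of the bucket has an address that agrees with $\pi(i)$ outside $P_{j,v}$. Write $\ell=\ell_{j,v}$. For a fixed $i'$, this has probability $(2^\ell-1)/(2^b-1)\le2^{\ell-b}$. Moreover, $2^\ell<2/\omega_{j,v}\le4N/N_{j,v}$. A union bound over $i'$ gives failure probability at most $N_{j,v}2^{\ell-b}\le4N/2^b\le1/4$.

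(ii) Fix $I_j$ and let $j'\ne j$. A fixed set $S$ of positions lies in $I_{j'}$ with probability at most $(k/b)^{|S|}$. Hence
\[
\E\,2^{|P_{j,v}\cap I_{j'}|}=\sum_{S\subseteq P_{j,v}}\Pr[S\subseteq I_{j'}]\le(1+k/b)^k .
\]
The algorithm takes $O(|C_{j,v}|+\sum_{j'\ne j}|D_{j'}|)$ steps. Now apply \eqref{eqn:D} and \eqref{eqn:C}.

(iii) Every address in $\bigcup_{j'}D_{j'}$ differs from $w_{j,v}$ in at most $\beta k$ of the positions $P_{j,v}$. The number of such addresses is at most
\[
|C_{j,v}|\sum_{u\le\beta k}\binom ku\le16s\,2^{H(\beta)k}.
\]
Lines 1 and 3 touch $O(s)$ further words and items.
\end{proof}

\section{The OBA-LSH Scheme}
\label{sect:scheme}
Section \ref{sect:scheme:linear} describes a linear-space index, and Section \ref{sect:scheme:tradeoff} uses it as a building block when more space is available. The scheme has a parameter $\theta$, the fraction of address bits owned by a table. We use two settings.

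\begin{itemize}
\item \textbf{Setting T} ($\rho<1/2$; the cost is time). Put $\theta=(1-2\rho)/3$ and $\gamma_0=\theta(1-2\rho)-\theta^2/\ln2$.
\item \textbf{Setting A} ($\rho<1$; the cost is the number of accesses). Let $\beta\in(0,1/2)$ solve $H(\beta)=(1-\rho)/2$. Put $\theta=2^{-4/\beta}$ and $\gamma_0=\theta(1-\rho)/2$.
\end{itemize}
In both settings, $0<\gamma_0<\theta\le1/3$.

\subsection{Linear-Space OBA-LSH}
\label{sect:scheme:linear}
The input is a set $X=\{o_1,\dots,o_N\}$ with $N\le n$. If $N$ is below a sufficiently large constant, we answer queries by scanning $X$.

\paragraph{Indexing Phase}
With $b$ as in Section \ref{sect:framework:def}, set
\[
k=\lfloor\theta b\rfloor,\qquad a=k-1,\qquad
K=\Big\lceil\frac a{\log(1/p_2)}\Big\rceil,\qquad L=\lceil3p_1^{-K}\rceil .
\]
Draw independent $K$-concatenations $G_1,\dots,G_L$. Draw a uniformly random $\mathbb F_2$-linear map $\varphi$ from $K$-word strings to $\{0,1\}^a$; it maps two distinct strings to the same value with probability $2^{-a}$. Define $f_j(o)=\varphi(G_j(o))$, and build OBA for the functions $i\mapsto f_j(o_i)$. In Setting A, redraw the lists $I_1,\dots,I_L$ until any two share at most $\beta k$ positions.

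\paragraph{Query Phase}
First test $4\cdot2^a$ objects drawn uniformly and independently from $X$. Then, for $j=1,\dots,L$, run Algorithm \ref{alg:search} on $(j,f_j(q))$ and test every object that it outputs. Return the first valid object found. Give up if the cost exceeds a budget, which is fixed in the proof of Lemma \ref{lem:block}.

\subsection{OBA-LSH with More Space}
\label{sect:scheme:tradeoff}
Fix $0\le\alpha<1$, and set
\[
K_0=\Big\lceil\frac{\alpha\log n}{\log(1/p_2)}\Big\rceil,\qquad
M=\lceil3p_1^{-K_0}\rceil,\qquad
B=\lceil n^{1-\alpha}\rceil .
\]

\paragraph{Indexing Phase}
Build $M$ \emph{outer} tables from independent $K_0$-concatenations. Each is an array of pointers to the objects, sorted by hash value. When $K_0=0$, an outer table has a single bucket. Split every outer bucket into as few \emph{blocks} of size at most $B$ as possible, and build the index of Section \ref{sect:scheme:linear} on each block. Blocks with the same value of $b$ share $G_1,\dots,G_L$ and $\varphi$. All randomness used inside the blocks is independent of the outer hash functions.

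\paragraph{Query Phase}
In each outer table, locate the bucket of $q$ by binary search, recomputing hash values as needed. Test $\lceil\log n\rceil$ independent uniform samples from this bucket, if it is nonempty. If none is valid, query each of its blocks. Return the first valid object found. Give up if the total cost exceeds a second budget, which is fixed in the proof of Lemma \ref{lem:outer}.

\section{Theoretical Analysis}
\label{sect:analysis}

\subsection{Quality Guarantee}
In the next two lemmas, time bounds omit a factor $\eta+d$.

\begin{lemma}
\label{lem:block}
In either setting, the index of Section \ref{sect:scheme:linear} occupies $O(N)$ words, has worst-case query cost $\Ot(N^{1-\gamma_0})$, and solves $(R,c)$-NNS on $X$ with probability at least $3/5$.
\end{lemma}

\begin{proof}
The choice of parameters gives
\begin{equation}
\label{eqn:params}
2^a=\Theta(N^\theta),\qquad k/b\le\theta,\qquad p_2^K\le2^{-a},\qquad L\le4\cdot2^{\rho a}/p_1 .
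\end{equation}
Thus $L2^a=O(N^{2\theta})=O(N)$, and Theorem \ref{thm:oba} gives the space bound. The map $\varphi$ takes $O(\log^2N)$ words.

The redrawing in Setting A ends quickly. Two lists share more than $\beta k$ positions with probability at most $2^k\theta^{\beta k}=2^{-3k}$. There are $O(L^2)=O(2^{2k})$ pairs. So each draw is accepted with probability at least $1/2$ once $N$ is a large enough constant.

Fix a query $q$, and let $V$ be the number of valid objects in $X$. The initial sampling costs $O(N^\theta)$, which is within the claimed bound. If $V\ge N2^{-a}$, it finds a valid object with probability at least $1-e^{-4}$. From now on, assume $V<N2^{-a}$.

\emph{Cost.} A far object $o$ satisfies $f_j(o)=f_j(q)$ with probability at most $p_2^K+2^{-a}\le2\cdot2^{-a}$. Hence the quantity $s_j=N_{j,f_j(q)}+N2^{-a}$ satisfies
\[
\E s_j\le V+3N2^{-a}\le4N2^{-a}.
\]
The lists $I_1,\dots,I_L$ are independent of the hash functions, so we may apply Theorem \ref{thm:oba} conditionally on the hash functions.

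In Setting T, we have $(1+k/b)^k\le e^{\theta^2b}=O(N^{\theta^2/\ln2})$. By Theorem \ref{thm:oba}(ii) and \eqref{eqn:params}, the expected number of steps in all $L$ searches is
\[
O\big(L^2\cdot N2^{-a}\cdot N^{\theta^2/\ln2}\big)
=O\big(N^{1-\theta(1-2\rho)+\theta^2/\ln2}\big)=O(N^{1-\gamma_0}).
\]
A step takes $\Ot(\eta)$ time. Testing the outputs takes $O(LN2^{-a})$ distance computations in expectation, which is within the same bound.

In Setting A, Theorem \ref{thm:oba}(iii) bounds the expected number of accesses to objects and array entries by
\[
O\big(L\cdot N2^{-a}\cdot2^{(1-\rho)a/2}\big)=O\big(N2^{-(1-\rho)a/2}\big)=O(N^{1-\gamma_0}).
\]
Reading all the codewords, lists, and hash functions adds $\Ot(N^{2\theta})$ accesses, and $2\theta\le2/3\le1-\gamma_0$.

In either setting we have an upper bound $\Ot(N^{1-\gamma_0})$ on the expected cost that does not depend on $q$. Let the budget be ten times this bound. By Markov's inequality, it is exceeded with probability at most $1/10$.

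\emph{Success.} Let $o^*\in X$ be near. With probability at least $1-(1-p_1^K)^L\ge1-e^{-3}$, some $j$ has $G_j(o^*)=G_j(q)$. Condition on the hash functions and the lists, and take the first such $j$. By Theorem \ref{thm:oba}(i), the search in table $j$ outputs $o^*$ with probability at least $3/4$. The query therefore succeeds with probability at least
\[
\tfrac34(1-e^{-3})-\tfrac1{10}>\tfrac35 .
\]
Every returned object has been tested, so it is valid.
\end{proof}

\begin{lemma}
\label{lem:outer}
In either setting, the index of Section \ref{sect:scheme:tradeoff} occupies $O(n^{1+\alpha\rho})$ words, has worst-case query cost $\Ot(n^{\alpha\rho+(1-\alpha)(1-\gamma_0)})$, and solves $(R,c)$-NNS with probability at least $1/2$.
\end{lemma}

\begin{proof}
We have $M\le4n^{\alpha\rho}/p_1$. The blocks of one outer table partition $\mathcal D$, so by Lemma \ref{lem:block} each outer table takes $O(n)$ words.

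Consider one outer table, and let $F$ be the number of far objects in the bucket of $q$. Then $\E F\le np_2^{K_0}\le B$. If at least half of the bucket is valid, all the samples miss with probability at most $1/n$. The bucket has at most $n$ blocks, so in this case we query at most one block in expectation. Otherwise the bucket has at most $2F$ objects, and hence at most $2F/B+1$ blocks.

Altogether, we query at most $2+2\E F/B\le4$ blocks per outer table in expectation. Each costs $\Ot(B^{1-\gamma_0})$ in the worst case, and binary search and sampling cost $\Ot(1)$. The expected total is therefore $\Ot(MB^{1-\gamma_0})$. Let the second budget be twenty times this bound.

If $o^*$ is near, then with probability at least $1-e^{-3}$ it shares a bucket with $q$ in some outer table. Condition on the outer functions and take the first such table. By Lemma \ref{lem:block}, a query to the block of $o^*$ returns a valid object with probability at least $3/5$. The overall success probability is at least $\frac35(1-e^{-3})-\frac1{20}>\frac12$.
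\end{proof}

\subsection{Space and Time Complexities}
We can now state the main result.

\begin{theorem}
\label{thm:time}
Let $\mathcal H$ be an $(R,cR,p_1,p_2)$-sensitive family with $\rho<1/2$, and let $0\le\alpha<1$. OBA-LSH solves $(R,c)$-NNS with probability at least $1/2$, using $O(n^{1+\alpha\rho})$ space and worst-case query time
\[
O\Big(n^{\,1-\alpha(1-\rho)-(1-\alpha)(1-2\rho)^2/6}\,(\eta+d)\Big).
\]
With $\xi=(1-\alpha)\rho(1-2\rho)/3\le1/24$, the indexing time is $\Ot(n^{1+\alpha\rho+\xi}\eta)$, and $\Ot(n^{\alpha\rho}+n^{\xi})$ functions from $\mathcal H$ are stored.
\end{theorem}

\begin{proof}
Use Setting T. Then
\[
\gamma_0=\Big(\frac13-\frac1{9\ln2}\Big)(1-2\rho)^2>0.173\,(1-2\rho)^2>\frac{(1-2\rho)^2}6 .
\]
The exponent in Lemma \ref{lem:outer} equals $1-\alpha(1-\rho)-(1-\alpha)\gamma_0$, and the strict inequality absorbs the logarithmic factors.

Every block has $L=O(B^{\rho\theta})=O(n^\xi)$ tables. By Theorem \ref{thm:oba}, indexing takes $\Ot(n^\xi\eta)$ time per object and outer table. The outer tables use $MK_0$ hash functions. The blocks use $LK$ hash functions for each of the $O(\log n)$ values of $b$.
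\end{proof}

\begin{theorem}
\label{thm:access}
For every $\rho\in(0,1)$ there is $\gamma>0$, depending only on $\rho$, with the following property. For every family with exponent $\rho$ and every $0\le\alpha<1$, OBA-LSH solves $(R,c)$-NNS with probability at least $1/2$, using $O(n^{1+\alpha\rho})$ space and $O(n^{1-\alpha(1-\rho)-(1-\alpha)\gamma})$ accesses per query.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:outer} in Setting A, and take $\gamma=\gamma_0/2$.
\end{proof}

The two theorems have different ranges for a simple reason. A query performs $L$ searches, and each search cancels $L-1$ tables. The running time thus contains the factor $L^2/2^a$, which is small only if $\rho<1/2$. The $L-1$ cancellations of one search, however, read objects from a common small set of addresses. The number of accesses therefore contains only the factor $L/2^a$.

Table \ref{table:comparison} compares the running times. As a concrete case, consider Jaccard similarity with thresholds $j_1>j_2$, for which MinHash \cite{Bro97} has $p_1=j_1$ and $p_2=j_2$. Whenever $j_2\le j_1^3$, Theorem \ref{thm:time} gives a linear-space index with query exponent at most $53/54$, no matter how small the constant $j_1$ is.

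\begin{table}[ht]
\centering
\caption{Query exponents of LSH-family-independent schemes in linear or near-linear space}
\label{table:comparison}
\begin{tabular}{lccc}
\toprule
Method & Query exponent & Sublinear for & At $\rho=1/3$\\
\midrule
LCCS-LSH \cite{LHKT20} & $1$ & no $\rho$ & $1$\\
Function inversion \cite{McC24} & $\min\{1,4\rho\}$ & $\rho<1/4$ & $1$\\
\cite{DGYZ26} with shorter concatenations & $\min\{1,4\rho/(1+\rho)\}$ & $\rho<1/3$ & $1$\\
OBA-LSH (Theorem \ref{thm:time}) & $1-(1-2\rho)^2/6$ & $\rho<1/2$ & $53/54$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with List-of-Points Structures}
\label{sect:lower}
We now show that the gain in Theorem \ref{thm:time} cannot be obtained by choosing better buckets or better probing sequences.

Following \cite{ALRW17}, a \emph{list-of-points structure} is given by pairs $(U_i,W_i)$ of subsets of the metric space. The pairs may be random, but they are independent of the data. List $i$ stores $\mathcal D\cap U_i$. A query $q$ scans all lists $i$ with $q\in W_i$, and it can return only an object from these lists. The space is the total length of the lists. The query time is the sum of $1+|\mathcal D\cap U_i|$ over the scanned lists.

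Our argument follows the hypercontractive method of \cite{OWZ14,ALRW17,AK20}. For $Q>2$, put $p=(2/Q)^\rho$. For a function $f$ on $[Q]$ with the uniform measure, put $Tf=pf+(1-p)\E f$. Wolff \cite{Wol07} determined the order of the hypercontractive constants of such operators. We give a direct proof of the case we need.

\begin{lemma}
\label{lem:hyper}
Let $u=1/(1-\rho)$ and $1<r<\min\{2,u\}$. If $Q$ is large enough in terms of $\rho$ and $r$, then $\|Tf\|_u\le\|f\|_r$ for all $f:[Q]\to\mathbb R$.
\end{lemma}

\begin{proof}
Since $|Tf|\le T|f|$, we may assume $f\ge0$ and $\E f=1$. Then $g=f-1$ has mean zero and takes values in $[-1,Q]$. For $y\ge-1$, define $\psi(y)=\chi(y)=y^2$ when $y\le1$, and $\psi(y)=y^r$, $\chi(y)=y^u$ when $y>1$. There are constants $c_1,c_2>0$, depending only on $r$ and $u$, such that
\[
(1+y)^r\ge1+ry+c_1\psi(y),\qquad (1+y)^u\le1+uy+c_2\chi(y)\qquad(y\ge-1).
\]
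Indeed, $(1+y)^r-1-ry$ is continuous and positive for $y\neq0$, has order $y^2$ near zero, and has order $y^r$ at infinity. The same holds with $u$ in place of $r$.

Let $y\in[-1,Q]$. If $py\le1$, then $\chi(py)=p^2y^2\le p^r\psi(y)$. If $py>1$, then
\[
\chi(py)=p^uy^u\le p^uQ^{u-r}y^r=2^{\rho u}Q^{1-r}\psi(y).
\]
Both $p^r$ and $Q^{1-r}$ tend to zero as $Q$ grows. So for large $Q$ we have $c_2\chi(py)\le c_1\psi(y)$ on $[-1,Q]$. Since $Tf=1+pg$ and $\E f^r\ge1$,
\[
\E(Tf)^u\le1+c_1\E\psi(g)\le\E f^r\le(\E f^r)^{u/r}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $\rho\in(0,1)$ and $\varepsilon>0$ there is a constant $Q$ with the following property. On $[Q]^d$ with the Hamming distance and $d=\lceil\log^2n\rceil$, there are $R$, $c$, and an LSH family with exponent $\rho$ such that, for every $\alpha\in[0,1]$, every list-of-points structure that solves $(R,c)$-NNS with probability $1/4$ in expected space $O(n^{1+\alpha\rho})$ has expected query time $\Omega(n^{1-\alpha(1-\rho)-\varepsilon})$.
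\end{theorem}

\begin{proof}
Put $\delta=\rho\min\{\varepsilon,1/2\}$ and $r=1/(1-\delta)$, and take $Q$ from Lemma \ref{lem:hyper}. Let $p_1=p$, $p_2=2/Q$, $R=(1-p_1)d$, and $cR=(1-p_2)d$. Sampling one coordinate is an $(R,cR,p_1,p_2)$-sensitive family with exponent $\rho$.

Draw the $n$ objects independently and uniformly. Form $q$ from one of them, $o^*$, by keeping each coordinate with probability $p$ and redrawing it uniformly otherwise. By Chernoff bounds, with probability $1-o(1)$ the object $o^*$ is near and all others are far. So $o^*$ must lie in a scanned list with probability at least $1/4-o(1)$.

We use the standard tensorization property \cite[Chapter 10]{OD14}: if $1\le r\le u$ and $\|Tf\|_u\le\|f\|_r$ for all $f$, then the same inequality holds for $T^{\otimes d}$ on the product space. Let $x_i$ and $y_i$ be the uniform measures of $U_i$ and $W_i$. By H\"older's inequality,
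\[
\Pr[o^*\in U_i,\ q\in W_i]\le\|T^{\otimes d}\mathbf 1_{U_i}\|_u\,\|\mathbf 1_{W_i}\|_{1/\rho}
\le x_i^{1-\delta}y_i^{\rho}=x_i^{1-\rho}\,y_i^{\delta}\,(x_iy_i)^{\rho-\delta}.
\]
Let $S$ be the expected space and $\tau$ the expected query time. Then $\E\sum_ix_i=S/n$ and $\E\sum_iy_i\le\tau$. Also $\E\sum_ix_iy_i\le\tau/(n-1)$, because the other $n-1$ objects are independent of $q$.

The three exponents $1-\rho$, $\delta$, and $\rho-\delta$ are positive and add up to $1$. Summing over $i$, averaging over the choice of the sets, and applying H\"older's inequality again gives
\[
\tfrac14-o(1)\le(S/n)^{1-\rho}\,\tau^{\rho}\,(n-1)^{-(\rho-\delta)}.
\]
With $S=O(n^{1+\alpha\rho})$, this yields $\tau=\Omega(n^{1-\alpha(1-\rho)-\delta/\rho})$, and $\delta/\rho\le\varepsilon$.
\end{proof}

On these instances, $\eta+d$ is polylogarithmic. So if $\rho<1/2$, $\alpha<1$, and $\varepsilon<(1-\alpha)(1-2\rho)^2/6$, then OBA-LSH is polynomially faster than every list-of-points structure with the same space.

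\section{Related Work}
\label{sect:related}
The framework of \cite{IM98,HIM12} has been refined in several ways that keep the space at about $n^{1+\rho}$. Christiani \cite{Chr19}, building on Dahlgaard, Knudsen, and Thorup \cite{DKT17}, reduced the number of hash evaluations to $O(\log^2n)$. Ahle \cite{Ahle20} improved the dependence on $p_1$. The outer tables of Section \ref{sect:scheme:tradeoff} are the classical construction with short concatenations. Scanning their buckets would give \eqref{eqn:lccs}, so our whole gain comes from OBA.

McCauley \cite{McC24} was the first to beat list-of-points lower bounds for near neighbor search. The idea of storing LSH tables implicitly, and recovering buckets by evaluating hash functions on the data, is his. OBA replaces his inversion chains by cancellation. For particular metrics, or when $p_1$ is not small, the trade-offs of \cite{ALRW17,AK20} can be much better than ours.

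The cancellation mechanism is borrowed from index coding \cite{BK98} and from the coded caching scheme of Maddah-Ali and Niesen \cite{MN14}. In that language, a bucket is a user, the scanned addresses are its cache, and the array $A$ is the broadcast. Indexing packets by strings and changing one coordinate per user appears in the placement delivery arrays of Yan, Cheng, Tang, and Chen \cite{YCTC17}. Polynomial coding gains with polynomially many packets were obtained from the Ruzsa--Szemer\'edi graphs of Alon, Moitra, and Sudakov \cite{AMS12} by Shanmugam, Tulino, and Dimakis \cite{STD17}. What we add is the address construction of Section \ref{sect:framework}, which handles arbitrary bucket sizes and whose decoding time is governed by the average overlap of the position lists, and its use for LSH.

Two smaller ingredients are also standard. Reading an identifier from a cell in which it is alone is the basis of invertible Bloom lookup tables \cite{GM11}. The lists in Setting A form a design in the sense of Nisan and Wigderson \cite{NW94}.

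\section{Conclusion}
\label{sect:conclusion}
We have shown that polynomially many LSH tables can share one linear-size array and still be searched in sublinear time. This improves the trade-off of \cite{LHKT20} for every $\alpha<1$: in running time when $\rho<1/2$, and in memory accesses when $\rho<1$. Two questions remain. The first is whether a saving in running time that depends only on $\rho$ is possible for $\rho\ge1/2$. The second is whether the loss from overlapping positions can be avoided. Paying only $t$ per object for buckets of every size would give the query exponent $2\rho$ in linear space.

\end{document}
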